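# Shared Capacity Can Make Inventory Backtests Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madeka et al. showed that an inventory policy acting separately on each of $N$ independent products can be backtested over $T$ periods with error $O(T/\sqrt N)$. They left cross-product constraints for future work. We show that one shared limit on orders can destroy this guarantee, already for a base-stock policy with lost sales, lead time two and fully observed demand.

We consider rationing rules that enforce the limit and leave feasible requests untouched. Suppose such a rule is deterministic with bounded memory, or treats products with the same recent record equally. Then, whenever $N\le e^{cT}$, there are instances on which every estimator has error $\Omega(T)$ with constant probability. Here $c>0$ depends on the length of the record. These instances use time-varying capacity and prices. For proportional rationing and Euclidean projection, and large $N$, both can be held constant.

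For proportional rationing the bound is tight: $e^{O(T)}$ products suffice, and polynomially many suffice at lead time one. With integer data, we also give a randomized rule with one permanent bit per product that can be backtested from polynomially many products.

**Key words:** inventory control, backtesting, capacity constraints, lower bounds

## 1. Introduction

A backtest evaluates an ordering policy by replaying historical demand, prices and costs. A retailer has only one history, so the statistical power of a backtest comes from its many products. Madeka et al. [10, Theorem 2] make this precise. If products are independent and each order depends only on the history of its own product, then the average reward over $T$ periods is estimated to within $O(T/\sqrt N)$. This removes the exponential dependence on the horizon found in general reinforcement learning.

In practice, products compete for dock space and working capital. Appendix A of [10] formulates such constraints, and the paper's conclusion names them as a research direction. The usual way to enforce one is to let each product request an order, and to cut the requests when their total is too large.

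This coupling looks weak, since one product changes the total request by a bounded amount. We show that its effect compounds. A cut changes when a product receives stock. With lost sales, this changes when it sells and reorders, and therefore which other products are cut later. The affected set can grow geometrically under every rule in two broad classes.

**Our contributions.** The buying policy is a fixed base-stock policy, sales are lost, and rewards are undiscounted. The lower bounds use lead time two and concern rules that leave feasible requests untouched.

1. For every deterministic rule with $w$ periods of memory, a single demand of a single product can move the average reward by $\Omega(T)$, for $N$ up to $\exp(\Omega(T/(w+1)))$. No estimator overcomes this (Theorem 1).
2. The same estimation bound holds with i.i.d. products for every rule that treats products with identical $w$-period records equally. The rule may be randomized and have unlimited shared memory (Theorem 2). Both theorems allow the limit to be exceeded by a constant factor.
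3. The first two results use time-varying capacity and prices. For proportional rationing and Euclidean projection, we obtain an exponential bound with both held constant (Theorem 3).
4. For proportional rationing, the exponential rate is tight and lead time one is polynomial (Theorem 4). With integer data, a randomized rule outside both classes enforces the limit exactly and needs only polynomially many products (Theorem 5).

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the demand paths. Section 5 proves the lower bounds, and Section 6 the upper bounds.

## 2. Related Work

Madeka et al. [10] and Sinclair et al. [13] use exogenous inputs to evaluate policies on historical data. Xie et al. [17] obtain horizon-free per-period bounds for base-stock policies with backlogging. Qin et al. [12] and Han et al. [4] prove lower bounds, polynomial in the horizon, for single-product inventory learning. Jajoo [8] proves an exponential lower bound for off-policy evaluation with hidden states. Our histories are fully observed and involve no logging policy.

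The closest work is by Eisenach et al. [3], who extend [10] to capacity constraints imposed in expectation and coordinated through prices. Their generalization bound assumes *single-product robustness* (their Assumption 6.1), which limits the effect of replacing one product's history. We ask whether limited influence is attainable when the constraint is enforced on every path. For the rules of Theorem 1, the worst-case influence is exponential in $T$. We know of no earlier lower bound on the number of products needed under a shared constraint.

Alvo et al. [1] enforce feasibility by scaling, and Helm et al. [5] by a differentiable projection, which is nonexpansive in a single step. Our bounds apply to scaling and to the continuous projection when they act on base-stock requests.

Shared resources are known to cause instability in manufacturing networks [9], switched flow systems [2] and restless bandits [16]. Those examples concern particular control rules, whereas our first two theorems quantify over the rule. Equal treatment is a standard rationing axiom [14]. The proof of Theorem 5 borrows two ideas: decoupling agents by conditioning on a public signal, from Hsu et al. [6], and stabilizing a decision with a random threshold, from Impagliazzo et al. [7].

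## 3. Problem Formulation

### 3.1 Mathematical Notation

Write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. Total variation distance is denoted by $\mathrm{TV}$. The symbols $C,c_0,c_1,N_0$ denote positive universal constants. We assume $N\ge2$.

### 3.2 Construction of the Capacitated Decision Process

We specialize the model of [10] to a constant lead time $L\ge1$ and add its unit constraint.

**External processes:** Product $i$ has demand $D^i_t\ge0$, price $p^i_t\in[0,2]$ and cost $c^i_t\in[0,2]$ in period $t\in[T]$. The history $H$ lists all these values, without censoring. As in [10, Theorem 2], its law is a product $\mathbb P=\prod_i\mathbb P^i$, with arbitrary dependence over time. The capacities $K_1,\dots,K_T\ge0$ are deterministic and known.

**Control processes:** Each product starts with $S$ units on hand and nothing in transit. Let $I^i_t$ be its stock after the arrivals of period $t$. It *requests* the amount $u^i_t$ that would restore its stock plus outstanding orders to $S$. A *rationing rule* grants an order $a^i_t\in[0,u^i_t]$. Sales are then $x^i_t=\min(D^i_t,I^i_t)$, and

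$$I^i_{t+1}=I^i_t-x^i_t+a^i_{t+1-L},\qquad u^i_{t+1}=u^i_t-a^i_t+x^i_t,\qquad u^i_1=0. \tag{1}$$

**Assumption 1 (Rationing with tolerance $\Lambda\ge1$).** *In every period, $\sum_i a^i_t\le\Lambda K_t$. If $\sum_i u^i_t\le K_t$, then every request is granted in full.*

The case $\Lambda=1$ is a hard constraint. Larger values allow violations or, after rescaling $K_t$, cuts that begin below the true limit. Two examples with $\Lambda=1$ are:

- *proportional rationing*, which scales all requests by a common factor so that they sum to $\min(K_t,\sum_i u^i_t)$;
- *Euclidean projection* of the request vector onto $\{a\ge0:\sum_i a^i\le K_t\}$.

**Reward function:** The reward is $R^i_t=p^i_tx^i_t-c^i_ta^i_t\in[-2S,2S]$. Our lower bounds have $c^i_t=1$, so they also cover the capital constraint of [10].

### 3.3 Objective Function

The backtest and the true value are

$$\hat J(H)=\mathbb E\Big[\frac1N\sum_{i=1}^N\sum_{t=1}^T R^i_t\,\Big|\,H\Big],\qquad J(\mathbb P)=\mathbb E^{\mathbb P}[\hat J(H)].$$

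The first expectation is over any randomness in the rule. An *estimator* is any function of $H$, possibly randomized, and it may know the rule and the capacities.

A rule *cannot be backtested to accuracy $\epsilon$* on a family of laws if every estimator, under some law in the family, misses $J$ by at least $\epsilon$ with probability at least $1/3$. By Le Cam's method (Proposition 1 in the Appendix), it suffices to find two laws with

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\tfrac13,\qquad |J(\mathbb P)-J(\mathbb Q)|\ge2\epsilon. \tag{2}$$

## 4. Construction of the Demand Paths

Throughout Sections 4 and 5, $L=2$.

**Illustrative Example: Spreading a Discrepancy.** Suppose a group of products makes requests today in one history and none in another. Let a smaller, fresh group make requests in both, and let the capacity just cover the fresh group. In the second history the fresh group must be served. In the first, most requests must be cut. If the rule cannot tell the groups apart, it cannot protect the fresh one, and the discrepancy spreads to it. The work is to make this step repeatable.

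### 4.1 Demand Blocks

Write a product's state as $(q,u,I)$, where $q$ is the order in transit and $q+u+I=S$. With grant $a$ and sales $x$, Equation (1) becomes

$$(q,u,I)\to(a,\;u-a+x,\;I-x+q).$$

A product is *at rest with value $u$* if its state is $(0,u,S-u)$. In particular, a first-period demand $D\le S$ leaves it at rest with value $D$.

**Lemma 1.** *Suppose a product at rest with value $u$ faces one of the demand blocks below. Let $a$ be its grant in the block's first period, let $d=u-a$, and suppose its later requests in the block are granted in full. Then it ends at rest, as follows.*

| Block | Demands | Requests | Total sales | Final value |
|---|---|---|---|---|
| Keep | $S,S,S$ | $u,\ S-a,\ 0$ | $S-d$ | $a$ |
| Add$(b)$, if $b\le S-u$ | $b,S,0,S$ | $u,\ d+b,\ S-u-b,\ 0$ | $S+b$ | $u+b$ |
| Flip$(b)$, if $d=0$ | $0,b$ | $u,\ 0$ | $\min(b,S-u)$ | $\min(b,S-u)$ |

*The sales in the third period of Keep equal $a$.*

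**Proof:** Put $r=S-u-b$ and $y=\min(b,S-u)$. Starting from $(0,u,S-u)$, the successive states are

$$\begin{aligned}
\text{Keep:}\quad&(a,S-a,0),\ (S-a,0,a),\ (0,a,S-a);\\
\text{Add}(b)\text{:}\quad&(a,d+b,r),\ (d+b,r,a),\ (r,0,u+b),\ (0,u+b,r);\\
\text{Flip}(b)\text{:}\quad&(u,0,S-u),\ (0,y,S-y).
\end{aligned}$$

The sales are $(S-u,0,a)$, $(b,r,0,u+b)$ and $(0,y)$, respectively. ∎

Thus Keep records a cut in the final value, while Add erases it. Which of the two happens is decided by demand that arrives after the cut.

### 4.2 The Cascade

Set $S=4$ and fix an integer $w\ge0$. Let *Wait* denote $\lceil w/3\rceil$ consecutive Keep blocks. A cascade is specified by:

- nested sets $U_0\subseteq\dots\subseteq U_k=[N]$, with $B_j=U_j\setminus U_{j-1}$;
- nonnegative integers $m_1,\dots,m_k$;
- a seed set $V\subseteq U_0$.

In period 1, products in $V$ have demand 2 and the others have demand 0. Stages $j=1,\dots,k$ follow, each with three steps.

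| Step | Products in $B_j$ | All other products |
|---|---|---|
| 1 | Add(2), Wait | Add(0), Wait |
| 2 | Keep, Flip(3), Flip(4), Add(1), Wait | Add(0), Add(0), Keep, Wait |
| 3 | Keep, Add(1), Flip(2), Keep | Add(0), Add(0), Add(0) |

Excluding Wait, the steps last 4, 11 and 12 periods in both columns. A stage therefore lasts at most $2w+31$ periods. The first periods of steps 2 and 3 are the two *gates* of stage $j$. Capacity is $3m_j$ at these gates. In all other periods it is $4N$, so all requests are granted.

After stage $k$, give every product up to two Add(0) blocks so that the number of remaining periods is a multiple of three, say $3h$. Finish with $h$ Keep blocks. The price is 2 in the third period of each of these final blocks and 1 at all other times. The cost is always 1.

We will always have $k\le14\Lambda\log N$. Since $T-3h\le9+k(2w+31)$, for a large enough universal $C$ the condition

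$$T\ge C\Lambda(w+1)\log N \tag{3}$$

ensures that the construction fits and that $h\ge T/4$.

Call a gate of stage $j$ *successful* if every product in $B_j$ is granted at most 1 there.

**Lemma 2.** *Under Assumption 1, the following hold for every realization of the rule.*

*(a) The average total reward lies in $[0,2(h+1)]$.*

*(b) If $V=\emptyset$ and $|B_j|\le m_j$ for all $j$, it equals $0$.*

*(c) Let $V=U_0$, and consider a gate of stage $j$ such that all earlier gates were successful. At this gate, every product in $U_j$ has just completed Wait with value 2, and every other product has just completed Wait with value 0. If all gates are successful, the average total reward is $2(h+1)$.*

**Proof:** A product outside $B_j$ meets both gates of stage $j$ with Add(0). By Lemma 1, the stage preserves its value whatever the rule does.

A product in $B_j$ therefore enters stage $j$ with value 0, and reaches the first gate with value 2. If it is granted $a\le2$ there, its values in step 2 are

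$$a\ \to\ \min(3,4-a)\ \to\ \max(1,a)\ \to\ 1+\max(1,a). \tag{4}$$

If it is granted $a'\le3$ at the second gate, its values in step 3 are

$$a'\ \to\ a'+1\ \to\ \min(2,3-a'). \tag{5}$$

Hence every product leaves stage $k$ with a value $y\in[0,2]$, and also ends the horizon with that value. By (1), its total reward is

$$\sum_t(p_t-1)x_t+\sum_t(x_t-a_t)=hy+u_{T+1}=(h+1)y.$$

This proves (a).

For (b), suppose all values are 0 when stage $j$ begins. The total request at the first gate is $2|B_j|\le3m_j$, so $a=2$, and (4) gives value 3. The total request at the second gate is $3|B_j|\le3m_j$, so $a'=3$, and (5) gives value 0. By induction, $y=0$ for every product.

For (c), the products in $U_0$ start with value 2. If $a\le1$, then (4) gives value 2. If $a'\le1$, then (5) gives value 2. The claim follows by induction over the gates. ∎

## 5. Limits on the Learnability of Capacitated Systems

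The *$w$-period record* $W^i_t$ consists of product $i$'s current state, together with its states, grants, demands, prices and costs in the previous $w$ periods. For a product that has just completed Wait, this record is determined by its value alone.

### 5.1 Finite Memory Case

**Assumption 2 (Finite memory).** *The vector of grants in period $t$ is a deterministic function of $t$, the whole capacity path, and $(W^1_t,\dots,W^N_t)$.*

No continuity, monotonicity or symmetry is required. Priority lists, weighted projections and neural networks with a window of $w$ periods all satisfy this assumption.

**Theorem 1.** *Let $L=2$ and $S=4$, and suppose (3) holds. For every rule satisfying Assumptions 1 and 2, there are a capacity path and two histories $H,H'$, differing only in the first-period demand of one product, such that*

$$\hat J(H')-\hat J(H)\ge\frac{T}{14\Lambda}.$$

*Consequently, on product laws the rule cannot be backtested to accuracy $T/(84\Lambda)$.*

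**Proof:** We fix the sizes of the sets first, and then choose the sets backward in time.

Start from $n=N$. While $n\ge7\Lambda$, replace $n$ by $n-\lfloor n/(7\Lambda)\rfloor$. List the resulting sizes as $n_0<\dots<n_k=N$, and put

$$m_j=n_j-n_{j-1}=\lfloor n_j/(7\Lambda)\rfloor .$$

Then $1\le n_0<7\Lambda$. Since $m_j\ge n_j/(14\Lambda)$, we have $k\le14\Lambda\log N$. The gate times, capacities and prices are now fixed.

Set $U_k=[N]$, and suppose $U_j$ has been chosen with $|U_j|=n_j$. Consider the records in which every product has just completed Wait, with value 2 on $U_j$ and value 0 elsewhere. Evaluate the rule on these records at each of the two gate times of stage $j$. By Assumption 2, the answers do not depend on the sets that remain to be chosen.

Each answer grants at most $3\Lambda m_j$ in total, so it grants more than 1 to at most $3\Lambda m_j$ products. Thus at least

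$$n_j-6\Lambda m_j\ge m_j$$

products of $U_j$ receive at most 1 in both answers. Choose $m_j$ of them as $B_j$, and set $U_{j-1}=U_j\setminus B_j$.

Now run the cascade with $V=U_0$. If all gates so far were successful, Lemma 2(c) shows that the rule sees exactly the records used above. The next gate is therefore successful too. It follows that $\hat J=2(h+1)\ge T/2$. With $V=\emptyset$, Lemma 2(b) gives $\hat J=0$.

Add the products of $U_0$ to $V$ one at a time. There are fewer than $7\Lambda$ additions, so one of them increases $\hat J$ by some $\Delta\ge T/(14\Lambda)$. This gives $H$ and $H'$.

Any mixture of $H$ and $H'$ is a product law, because only one product is random. The mixtures with weights $1/3$ and $2/3$ have total variation distance $1/3$, and their values differ by $\Delta/3$. Apply (2). ∎

For a fixed $w$ and $\Lambda$, the error per period thus stays bounded away from zero until $N$ is exponential in $T$. Without the constraint, [10, Theorem 2] gives per-period error $O(1/\sqrt N)$ for the same policy and laws.

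### 5.2 Equal Treatment Case

The instance above is tailored to the rule. Under a symmetry condition, one family of i.i.d. instances works for all rules.

**Assumption 3 (Equal treatment).** *In every realization, $W^i_t=W^{i'}_t$ implies $a^i_t=a^{i'}_t$.*

For example, a coordinator may announce a capacity price computed in any way from the entire history, to which each product responds through a common function of its record.

**Theorem 2.** *Let $L=2$ and $S=4$, and suppose (3) holds. There are a capacity path and a family of laws $(\mathbb P_\beta)_{\beta\in[0,1]}$ with i.i.d. products on which no rule satisfying Assumptions 1 and 3 can be backtested to accuracy $c_0T/\Lambda^2$. The rule may be randomized.*

**Proof:** Put $\alpha=1/(12\Lambda)$. Let $k$ be the largest nonnegative integer with $N(1-\alpha)^k\ge8/\alpha^2$, or $k=0$ if there is none. Define

$$\nu_j=N(1-\alpha)^{k-j},\qquad m_j=\lfloor2\alpha\nu_j\rfloor .$$

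Then $k\le12\Lambda\log N$ and $\nu_0\le9/\alpha^2$.

Give each product an independent level in $\{0,\dots,k\}$ that is at most $j$ with probability $\nu_j/N$. Let $U_j$ contain the products of level at most $j$. Each product of level 0 joins $V$ independently with probability $\beta$. A product's demand path depends only on its level and on whether it is a seed, so this defines a law $\mathbb P_\beta$ with i.i.d. products.

Let $E$ be the event that $|B_j|\le2\alpha\nu_j$ and $|U_j|\ge\nu_j/2$ for all $j\ge1$. These counts are binomial with means $\alpha\nu_j$ and $\nu_j$. If $k=0$, then $E$ always holds. Otherwise, Chebyshev's inequality gives

$$\Pr(E^c)\le\sum_{j=1}^k\Big(\frac1{\alpha\nu_j}+\frac4{\nu_j}\Big)\le\frac{2}{\alpha\nu_0}\sum_{j\ge1}(1-\alpha)^j\le\frac{2}{\alpha^2\nu_0}\le\frac14 .$$

Suppose $E$ holds. If $\beta=0$, the reward is 0 by Lemma 2(b).

If $\beta=1$, consider a gate of stage $j$ such that all earlier gates were successful. By Lemma 2(c), the products of $U_j$ have the same record. They therefore receive the same grant, which is at most

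$$\frac{3\Lambda m_j}{|U_j|}\le12\Lambda\alpha=1 .$$

By induction all gates are successful, and the average reward is $2(h+1)$.

Using Lemma 2(a) on $E^c$, we obtain

$$J(\mathbb P_1)-J(\mathbb P_0)\ge\big(\tfrac34-\tfrac14\big)\,2(h+1)\ge T/4 .$$

Coupling the levels and seed indicators shows that $\mathrm{TV}(\mathbb P_\beta,\mathbb P_{\beta'})\le\nu_0|\beta-\beta'|$. Divide $[0,1]$ into $\lceil3\nu_0\rceil\le4000\Lambda^2$ equal intervals. The endpoints of one of them satisfy (2) with $\epsilon=T/(32000\Lambda^2)$. ∎

### 5.3 Constant Capacity Case

The cascade uses occasional deep drops in capacity, and uses prices to turn a difference in timing into a difference in profit. For the two standard rules, neither is needed. In the next construction, one extra unit of demand pushes the whole system into lasting congestion.

**Theorem 3.** *Let $L=2$, $S=10$, $K_t=8N$, $p^i_t=2$ and $c^i_t=1$. Suppose $N\ge N_0$ and $T\ge C\log N$. There are two laws with i.i.d. products, whose demands repeat every 39 periods after period 1, on which neither proportional rationing nor Euclidean projection can be backtested to accuracy $c_0T$.*

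**Proof:** From period 2 on, each product cycles through the three roles below, in order. Each role lasts 13 periods. The product carries a number $z\in[0,1]$. We write $d$ for its cut in the first period of a role, and $z'=\min(1,z+d)$.

| Role | Blocks | Change in value | Total sales |
|---|---|---|---|
| Idle | Add(0), Keep, Keep, Keep | $8+z\to8+z$ | $40$ |
| Prepare | Add(0), Flip(10), Add(6), Keep | $8+z\to8-z$ | $38-z$ |
| Receive | Keep, Flip(3), Add(6), Add(0) | $8-z\to8+z'$ | $38+z'-d$ |

The last two columns follow from Lemma 1, provided cuts occur only in the first period of a role. We verify this below. Receive replaces $z$ by $z'$, and the other roles preserve $z$.

Starting roles are independent and uniform, and they divide the products into three classes. Under $\mathbb P$, every first-period demand is 8, so $z=0$. Under $\mathbb Q$, each product that starts in Idle instead has first-period demand 9 with probability $1/N$. Such a *seed* has $z=1$.

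Couple the laws by using the same starting roles. A seed exists with probability $1-(1-\frac1{3N})^N\in[\frac14,\frac13]$, so $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/3$. By Hoeffding's inequality, every class has at least $N/4$ products except with probability $\eta\le3e^{-N/72}$. Assume for now that this holds.

*Where cuts occur.* For a class $g$, let $Z_g=\frac1N\sum_{i\in g}z_i$, and let $Z=\sum_gZ_g$. When class $g$ begins Receive, the total request is $N(8+Z-2Z_g)$. Put $\omega=(Z-2Z_g)^+\le1$. All requests in that period lie in $[7,9]$. Projection cuts each by $\omega$, and proportional rationing cuts a request $u$ by $u\omega/(8+\omega)$. In both cases,

$$\tfrac79\,\omega\le d_i\le1. \tag{6}$$

Number the periods of a role $0,\dots,12$. As long as no further cut has occurred, Lemma 1 shows that:

- every request is at most 9;
- an Idle product requests at most 2, except in periods $0,4,7,10$;
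- a Receive product requests $0$, $2-z'$ and $0$ in periods $4$, $7$ and $10$.

So in each of periods $1,\dots,12$, the total request is at most $\frac N4\cdot2+\frac{3N}4\cdot9<8N$. By induction no further cut occurs. In particular, without a seed, $z$ and $d$ remain zero.

*Growth from a seed.* With a seed, $Z\ge1/N$ initially, and no $z_i$ ever decreases. Consider a cycle of 39 periods, and let $Z$ denote the value at its start. Some class has $Z_g\le Z/3$. Its $Z_g$ is unchanged until it begins Receive, and at that time $\omega\ge Z/3$. By (6), its members have $d_i\ge7Z/27$.

Each member's $z_i$ increases by $\min(1-z_i,d_i)\ge(1-z_i)d_i$. If $Z\le3/8$, the cycle therefore increases $Z$ by at least

$$\Big(\frac14-\frac18\Big)\frac{7Z}{27}=\frac{7Z}{216}.$$

Hence $Z\ge3/8$ after $O(\log N)$ cycles. In every later cycle, the cuts to Receive products total at least $\frac N4\cdot\frac7{27}\cdot\frac38=\frac{7N}{288}$.

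*Lost reward.* Compare a product's sales with its sales in the history without seeds. A Prepare role and the following Receive role change sales by $z'-z-d$. So does an initial Receive role, for which $z=0$. A final unpaired Prepare role cannot increase sales. The increments $z'-z$ sum to at most 1, and an incomplete last role contributes at most 120.

By (1), total reward equals total sales plus $u_{T+1}\in[0,10]$. The product's reward thus falls by at least $\sum d-131$, where the sum is over its completed Receive roles. If $T\ge C\log N$ with $C$ large enough, a seed therefore lowers $\hat J$ by at least $c_1T$.

Since $|\hat J|\le20T$ always,

$$J(\mathbb P)-J(\mathbb Q)\ge(\tfrac14-\eta)\,c_1T-40\eta T\ge c_1T/8$$

for $N\ge N_0$. Apply (2). ∎

## 6. Upper Bounds

### 6.1 Proportional Rationing

**Theorem 4.** *Under proportional rationing, for any capacity path, product law and $\delta\in(0,1)$, with probability at least $1-\delta$,*

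$$|\hat J-J|\le\Gamma\sqrt{\frac{\log(2/\delta)}{2N}}.$$

*One may take $\Gamma=3^{T+1}S$ for every constant lead time, and $\Gamma=12ST^2$ when $L=1$.*

**Proof:** By McDiarmid's inequality [11], it suffices to show that replacing one product's history changes $N\hat J$ by at most $\Gamma$.

Consider request vectors $u,\tilde u$, labeled so that $\|u\|_1\ge\|\tilde u\|_1$. Let $\rho\le\tilde\rho$ be their scaling factors, taken to be 1 when the requests fit. Put $s=u-\tilde u$ and $g=(\tilde\rho-\rho)\tilde u\ge0$. The grants differ by $\rho s-g$, and the cuts differ by $(1-\rho)s+g$. Since $\tilde\rho\|\tilde u\|_1\le\rho\|u\|_1$,

$$\|g\|_1\le\rho\sum_is_i. \tag{7}$$

Let $e_t$ be the $\ell_1$ distance between the two runs, summed over all requests, orders in transit and stocks. By (7), the grants in period $t$ differ by at most $2e_t$ in $\ell_1$. The sales of the unchanged products differ by at most $e_t$. The changed product's reward differs by at most $4S$. Therefore $N\hat J$ changes by at most

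$$\sum_{t=1}^T(6e_t+4S). \tag{8}$$

*Any lead time.* Splitting requests into grants and cuts multiplies their distance by at most 3, by (7). Splitting stock into sold and unsold units preserves distance when demand is the same, and adds at most $2S$ for the changed product. Merging these quantities as in (1) cannot increase distance. Hence $e_{t+1}\le3e_t+2S$, which gives $e_t\le S(3^{t-1}-1)$. Then (8) is at most $3^{T+1}S$.

*Lead time one.* Now $I=S-u$. We use the norm

$$\|s\|_*=\max\Big(\sum_is_i^+,\sum_is_i^-\Big)=\frac12\Big(\|s\|_1+\Big|\sum_is_i\Big|\Big).$$

Write $A=\sum_is_i^+$ and $B=\sum_is_i^-$, so that $A\ge B$. Under common demand, the sales of product $i$ differ by $-\kappa_is_i$ for some $\kappa_i\in[0,1]$. The next requests therefore differ by

$$s'_i=(1-\rho-\kappa_i)s_i+g_i .$$

The coefficient of $s_i$ lies in $[-\rho,1-\rho]$. With (7), this gives

$$\sum_i(s_i')^+\le(1-\rho)A+\rho B+\rho(A-B)=A,\qquad \sum_i(s'_i)^-\le\rho A+(1-\rho)B\le A .$$

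So common demand does not increase $\|s\|_*$, and the changed demand adds at most $S$ per period. Thus $e_t=2\|s_t\|_1\le4S(t-1)$, and (8) is at most $12ST^2$. ∎

Theorems 3 and 4 give a threshold for proportional rationing. A small constant error per period requires $e^{\Theta(T)}$ products in the worst case at lead time two, while $O(T^2)$ suffice at lead time one.

### 6.2 A Rule with Permanent Memory

The cascade works because products that carry a discrepancy can displace fresh ones. The following rule moves products near the service cutoff to the back of the queue permanently.

Let $M=\lceil N^{1/6}\rceil$ and $n=\lceil N/M\rceil$. Divide the products into $M$ consecutive groups of size at most $n$. Each product is *regular* or *demoted*, and all start regular. In period $t$:

1. Serve the regular products in index order, and then the demoted ones, until capacity runs out.
2. Let $G_t(\ell)$ be the total request of regular products in groups $1,\dots,\ell$, with $G_t(0)=0$. Draw an independent $\xi_t$ uniformly from $[0,n]$.
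3. Label group $\ell$ *early* if $G_t(\ell)\le K_t-\xi_t$, *late* if $G_t(\ell-1)>K_t+\xi_t$, and *marginal* otherwise.
4. Permanently demote every regular product that is in a marginal group and made a positive request.

The rule grants exactly $\min(K_t,\sum_iu^i_t)$, so it satisfies Assumption 1 with $\Lambda=1$.

**Theorem 5.** *Suppose $S\ge1$, the demands and the capacities are integers. For any constant lead time, product law and $\delta\in(0,1)$, the rule above satisfies, with probability at least $1-\delta$,*

$$|\hat J-J|\le C\,S^2\,T^{5/2}\,N^{-1/6}\sqrt{\log(2N/\delta)} .$$

**Proof:** *Few products are demoted.* The marginal groups form an interval $\ell_1,\dots,\ell_2$, possibly empty. If it is nonempty, then $G_t(\ell_1)>K_t-n$ and $G_t(\ell_2-1)\le K_t+n$. The regular products in the groups strictly between $\ell_1$ and $\ell_2$ thus request at most $2n$ in total. Requests are integers, so at most $2n$ of these products are demoted. The two end groups contain at most $2n$ more. Hence at most $4nT$ products are ever demoted.

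*The labels decouple the other products.* A regular product is served in full if its group is early, and gets nothing if its group is late. The early groups form a prefix and the late groups a suffix, so there are at most $(M+1)^{2T}$ label sequences $\tau$ of this form.

For each fixed $\tau$, simulate product $i$ alone. Grant its request when its group is early, and nothing otherwise. Stop after the first period in which its group is marginal and its request is positive, and count its later requests as zero. Let $F^i(\tau)$ be its total reward if it is never stopped, and zero otherwise.

Put $F(\tau)=\sum_iF^i(\tau)$. Let $G_t(\ell;\tau)$ be the sum of the simulated period-$t$ requests in groups $1,\dots,\ell$. It depends on $\tau$ only through periods before $t$. When $\tau$ is the realized label sequence,

$$G_t(\ell)=G_t(\ell;\tau),\qquad \Big|\sum_{i,t}R^i_t-F(\tau)\Big|\le4nT\cdot2ST. \tag{9}$$

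For fixed $\tau$, both $F(\tau)$ and $G_t(\ell;\tau)$ are sums of independent bounded terms. Denote their expectations by $\bar F(\tau)$ and $\bar G_t(\ell;\tau)$. There are at most $(M+1)^{2T}(TM+1)\le(M+1)^{3T}$ such sums. Set

$$\sigma^2=\frac N2\log\frac{2N(M+1)^{3T}}{\delta}.$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/N$ the history satisfies

$$|G_t(\ell;\tau)-\bar G_t(\ell;\tau)|\le S\sigma,\qquad|F(\tau)-\bar F(\tau)|\le4ST\sigma\qquad\text{for all }t,\ell,\tau. \tag{10}$$

*The labels are stable.* Define reference labels $\bar\tau$ recursively by applying step 3 to $\bar G_t(\cdot\,;\bar\tau)$ with the same $\xi_t$. These labels do not depend on the realized history.

Fix a history satisfying (10), and suppose the real and reference labels agree before period $t$. They can differ in period $t$ only if $\xi_t$ is within $S\sigma$ of one of the $2M$ numbers

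$$K_t-\bar G_t(\ell;\bar\tau),\qquad \bar G_t(\ell-1;\bar\tau)-K_t\qquad(\ell\in[M]).$$

These numbers are determined by $\xi_1,\dots,\xi_{t-1}$. The probability that the labels ever differ is therefore at most $4TMS\sigma/n\le4TM^2S\sigma/N$.

Let $\mu=\mathbb E_\xi[\bar F(\bar\tau)]/N$, a constant in $[-2ST,2ST]$. By (9), every history satisfying (10) has

$$|\hat J-\mu|\le\epsilon:=\frac{8ST^2n}{N}+\frac{4ST\sigma}{N}+4ST\cdot\frac{4TM^2S\sigma}{N}.$$

Averaging over all histories gives $|J-\mu|\le\epsilon+4ST/N$. So $|\hat J-J|\le2\epsilon+4ST/N$ whenever (10) holds. To finish, substitute $n/N\le2N^{-1/6}$, $M^2\le4N^{1/3}$ and $\sigma=O\big(\sqrt{NT\log(2N/\delta)}\big)$. ∎

Assumption 1 alone therefore does not imply an exponential lower bound. We have not optimized the exponents in Theorem 5.

## 7. Conclusion

The backtesting guarantee of [10] does not extend to a shared order limit enforced by any rule that satisfies Assumption 1 and either finite memory or equal treatment. At lead time two, the worst-case number of products needed is exponential in the horizon. For proportional rationing, this rate and this lead time are both sharp.

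These are worst-case results about evaluating a given policy. Their constants are large, and they do not call the experiments of [10] into question. They also do not cover constraints imposed only in expectation, or coordinators that cut orders when current capacity is ample. It remains open whether a deterministic rule with unlimited memory can match Theorem 5.

## References

[1] M. Alvo, D. Russo, and Y. Kanoria. Neural inventory control in networks via hindsight differentiable policy optimization. arXiv:2306.11246, 2023.

[2] C. Chase, J. Serrano, and P. J. Ramadge. Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control*, 38(1):70–83, 1993.

[3] C. Eisenach, U. Ghai, D. Madeka, K. Torkkola, D. Foster, and S. Kakade. Neural coordination and capacity control for inventory management. arXiv:2410.02817, 2024.

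[4] Y. Han, X. Fan, J. Zhang, and Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

[5] P. Helm, J.-N. Doerr, J. Gijsbrechts, and S. Minner. Hard constraints, smooth gradients: Learning feasible inventory policies via differentiable projection. arXiv:2608.02343, 2026.

[6] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. In *STOC*, 2014.

[7] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[8] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

[9] P. R. Kumar and T. I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control*, 35(3):289–298, 1990.

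[10] D. Madeka, K. Torkkola, C. Eisenach, A. Luo, D. P. Foster, and S. M. Kakade. Deep inventory management. arXiv:2210.03137, 2022.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[12] H. Qin, D. Simchi-Levi, and R. Zhu. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380, 2026.

[13] S. R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. arXiv:2207.06272, 2022.

[14] W. Thomson. Axiomatic and game-theoretic analysis of bankruptcy and taxation problems: A survey. *Mathematical Social Sciences*, 45(3):249–297, 2003.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

[17] Y. Xie, W. Ma, and L. Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.

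## Appendix: Proofs

For completeness, we include the standard two-point argument of Le Cam (see [15, Chapter 2]).

**Proposition 1.** *If $\mathbb P$ and $\mathbb Q$ satisfy (2), then every estimator $\tilde J$ has error at least $\epsilon$ with probability at least $1/3$ under one of them.*

**Proof:** Adding the estimator's independent randomness does not change total variation distance. The events

$$E_1=\{|\tilde J-J(\mathbb P)|<\epsilon\},\qquad E_2=\{|\tilde J-J(\mathbb Q)|<\epsilon\}$$

are disjoint. Hence $\mathbb P(E_1)+\mathbb Q(E_2)\le1+\mathrm{TV}(\mathbb P,\mathbb Q)\le4/3$, and one of the two probabilities is at most $2/3$. ∎
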